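# The Projective Method with optimal step sizes: an asymptotically sharp iteration count for LMI feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Projective Method solves a strictly feasible linear matrix inequality (LMI) of size $m$ and condition number $C$ in at most about $3.26\,m\log C$ iterations. We ask how much of this count can be saved by choosing the step sizes as well as possible. The worst-case answer is $(\frac12+o(1))\,m\log C$ iterations, as $m$ and $C$ tend to infinity at any relative rate. An explicit step size, computed from two extreme eigenvalues, attains this count. On a family of LMIs with few variables, no sequence of positive step sizes does asymptotically better. For the version of the method that minimizes a linear objective, we show that the order $m\log(1/\varepsilon)$ cannot be improved as $\varepsilon\to0$. With the basic rule for lowering the objective, this order occurs for starting points arbitrarily close to the central path, although a start on the path and the standard step size give the order $\sqrt m\log(1/\varepsilon)$.

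*Keywords:* Linear matrix inequalities; Interior point methods; Step size; Worst-case complexity

## 1. Introduction

The homogeneous strict feasibility problem for an LMI is

$$\text{Find } x\in\mathbb R^n \quad\text{such that}\quad \mathcal Ax:=x_1\mathcal A_1+\dots+x_n\mathcal A_n>0, \tag{1}$$

where the $\mathcal A_i$ are symmetric matrices of size $m$. The Projective Method originates in the work of Nesterov and Nemirovski [10] and descends from Karmarkar's algorithm [8]. We study it in the form given by Gahinet and Nemirovski [6], on which the solvers of the LMI Control Toolbox are based.

An iteration solves one least-squares problem to get a direction, and then moves along that direction. The step size is the only free choice. The analysis in [6] shows that a suitable step increases a log-determinant by at least $1-\log2$. This bounds the number of steps by

$$\frac{m\log C}{1-\log 2}\approx 3.26\,m\log C, \tag{2}$$

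where $C$ is the best condition number of a solution relative to the starting matrix. A line search is recommended in [6], and the reported iteration counts hardly depend on $m$. Since choosing a step is cheap compared with computing a direction, it is natural to ask:

> How many iterations does the Projective Method need in the worst case, if the whole sequence of step sizes is chosen optimally?

Our results are the following.

- An explicit step size solves every strictly feasible problem (1) within $(\frac m2+2)\log C+10m+1$ steps (Theorem 7(a)). It can be much shorter than the step of [6], and it is designed to decrease a different potential.
- The constant $\frac12$ is optimal. For every $\varepsilon>0$ and all sufficiently large $m$ and $C$, there is an LMI on which every sequence of positive step sizes needs at least $(\frac12-\varepsilon)m\log C$ steps. Its number of variables depends only on $\varepsilon$ (Theorem 7(b)).
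- For linear objective minimization and each $m\geq102$, there is one problem in three variables on which every run takes at least $(\frac{m-101}2-o(1))\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon\to0$. With the basic rule of [6] for lowering the objective, the same holds for starting points arbitrarily near the central path (Theorem 12).

The closest earlier work concerns Karmarkar's algorithm for linear programs with $m$ inequalities. Anstreicher [1] and McDiarmid [9] showed that the best guaranteed improvement of the potential in one step is about $0.72$. In a bound of the type (2) this corresponds to the constant $1.39$, and a single-step analysis of that potential can give no more. Optimal single Newton steps for general self-concordant functions are studied in [7].

For whole runs, Anstreicher [2] gave examples requiring order $\log(m/\varepsilon)$ iterations, and Powell [11] gave an example requiring about $m/20$. Lower bounds of order $\sqrt m\,L$, with $L$ the input length, are known for several potential reduction methods [3], and of order $m^{1/3}$ for long-step primal-dual methods [13]. Dvurechensky and Nesterov [5] compare upper bounds for damped Newton and path-following schemes, including on feasibility problems. We know of no earlier determination of the leading constant for a projective method with freely chosen steps. The $\sqrt m$ bound for central starting points, which we use as a contrast, is essentially due to Renegar and Sondjaja [12].

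Section 2 collects two computations. Section 3 treats feasibility and Section 4 treats linear objectives. The one-step estimates for the two hard examples are proved in the appendices.

## 2. Notation and preliminaries

We use the following conventions.

- $\langle U,V\rangle=\mathrm{Tr}(UV)$ for symmetric matrices. The norm $\|\cdot\|$ and the orthogonal complement $E^\perp$ refer to this inner product.
- For $S>0$, $\langle U,V\rangle_S=\mathrm{Tr}(SUSV)$, with norm $\|\cdot\|_S$.
- A dot denotes the derivative of a quantity along the search direction, and a prime denotes its value after the step.

### 2.1. The scaled direction

Let $E$ be a subspace of symmetric matrices of size $m$, let $X>0$, and put $S=X^{-1}$. Let $X^+$ be the projection of $X$ onto $E$ for $\langle\cdot,\cdot\rangle_S$. The *direction for $E$* and its scaled form are

$$\Delta=S-SX^+S,\qquad P=S^{-1/2}\Delta S^{-1/2}=I-S^{1/2}X^+S^{1/2}.$$

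Thus $X^+>0$ if and only if $P<I$. We write $\rho=\|P\|=\|X-X^+\|_S$. The next facts are standard; compare [6, Lemma 5].

**Lemma 1.** *The direction $\Delta$ is the element of $E^\perp$ whose scaled form maximizes $\mathrm{Tr}\,P-\frac12\mathrm{Tr}\,P^2$. Moreover,*

$$\mathrm{Tr}\,P=\rho^2\leq m,\qquad \|2P-I\|^2=m. \tag{3}$$

**Proof.** The subspaces $S^{1/2}ES^{1/2}$ and $S^{-1/2}E^\perp S^{-1/2}$ are orthogonal complements, and $I-P$ is the projection of $I$ onto the first. Hence $P$ is its projection onto the second, which is the first claim. Relations (3) follow from $\langle P,I-P\rangle=0$. □

Our examples lie in a space $\mathcal B$ of block-diagonal matrices in which some blocks are restricted to multiples of the identity. If $E\subset\mathcal B$ and $S\in\mathcal B$, then $\Delta\in\mathcal B$. The maximization in Lemma 1 can then be restricted to $E^\perp\cap\mathcal B$.

### 2.2. Arrow matrices

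Consider a positive definite matrix

$$V=\begin{pmatrix}y&v^{\mathrm T}\\ v&\mathrm{Diag}(e)\end{pmatrix},\qquad v_j\neq0,$$

and a direction $\dot V$ of the same shape. Put

$$w_j=\frac{v_j^2}{e_j},\qquad q=y-\sum_jw_j,\qquad \alpha=\frac{\dot q}{q},\qquad \delta_j=\frac{\dot v_j}{v_j}-\frac{\dot e_j}{e_j}.$$

**Lemma 2.** *The matrix $V^{-1/2}\dot VV^{-1/2}$ is orthogonally similar to*

$$\begin{pmatrix}\alpha&\beta^{\mathrm T}\\ \beta&\mathrm{Diag}(\dot e_j/e_j)\end{pmatrix},\qquad\text{where}\quad \beta_j^2=\frac{w_j\delta_j^2}{q}.$$

*If $V'=V+\gamma\dot V>0$, then*

$$\frac{q'}q=1+\gamma\alpha-\gamma^2\sum_j\frac{\beta_j^2}{1+\gamma\dot e_j/e_j}. \tag{4}$$

**Proof.** Write $V=GDG^{\mathrm T}$, where $D=\mathrm{Diag}(q,e)$ and $G$ is the identity matrix with its first row replaced by $(1,v_1/e_1,v_2/e_2,\dots)$. Differentiation shows that $G^{-1}\dot VG^{-\mathrm T}$ is the arrow matrix with diagonal $(\dot q,\dot e)$ and off-diagonal entries $v_j\delta_j$. Scaling by $D^{-1/2}$ gives the first claim, because $V^{-1/2}GD^{1/2}$ is orthogonal. For (4), take the Schur complement in $D^{-1/2}G^{-1}V'G^{-\mathrm T}D^{-1/2}$. □

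## 3. The strict feasibility problem

### 3.1. Runs of the Projective algorithm

Let $E$ be the range of $\mathcal A$, and assume that $E$ contains a positive definite matrix. We leave the step sizes of [6, Algorithm 4] free.

**Algorithm 3** (*Projective algorithm with free step sizes*). Start from $X_0>0$ and write $S_k=X_k^{-1}$. For $k=0,1,\dots$:

Step 1. Compute the projection $X_k^+$ and the direction $\Delta_k$ for $E$.

Step 2. Stop if $X_k^+>0$.

Step 3. Choose $\gamma_k>0$ such that $S_{k+1}=S_k+\gamma_k\Delta_k$ is positive definite.

Any such sequence is a *run*, and its *length* is the number of times Step 3 is executed. A step that increases the determinant is necessarily positive, so all rules allowed in [6] produce runs. We do not require the determinant to increase, and $\gamma_k$ may depend on the problem in any way. In every run, $S_k\in S_0+E^\perp$.

The condition number in (2) is

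$$\mathrm{Cond}(E,X_0)=\inf_{X_f\in E,\ X_f>0}\ \frac{\lambda_{\max}(S_0X_f)}{\lambda_{\min}(S_0X_f)}.$$

Define $N^*(m,C)$ as the supremum, over all problems of size $m$ with $\mathrm{Cond}(E,X_0)\leq C$, of the length of the shortest terminating run.

### 3.2. A step size that uses both ends of the spectrum

At an iteration that does not stop, put

$$a=\lambda_{\max}(P),\qquad b=-\lambda_{\min}(P).$$

Then $a\geq1$. Also $b>0$, since $P$ is nonzero and orthogonal to a positive definite matrix. The explicit step of [6] is $1/(1+\max(a,b))$. We use

$$\gamma=\frac1{1+2ab}. \tag{5}$$

This step still increases the determinant by a fixed factor.

**Lemma 4.** *With the step (5), $S'>0$ and $\log\mathrm{Det}\,S'\geq\log\mathrm{Det}\,S+0.11$.*

**Proof.** We have $\gamma<1$ and $\gamma b<\frac12$, so $S'>0$. For $x\geq-\frac12$ we have $\log(1+x)\geq x-0.78x^2$. Hence, by (3),

$$\log\mathrm{Det}(I+\gamma P)\geq\gamma\rho^2(1-0.78\gamma)\geq0.22\,\gamma\rho^2.$$

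Finally $\rho^2\geq a^2+b^2\geq\max(1,2ab)$, so $\gamma\rho^2\geq\frac12$. □

Most of the progress is measured differently. The next lemma shows that $S_k$ catches up, at a linear rate, with every matrix that the method could ever visit.

**Lemma 5.** *Let $R\in S_0+E^\perp$ be positive semidefinite, and put $\Phi=\langle R,X\rangle$. With the step (5),*

$$\Phi'-2m\leq\Big(1-\frac2{m+4}\Big)\max(\Phi-2m,0).$$

**Proof.** Let $U=S^{-1/2}RS^{-1/2}\geq0$. Then $\Phi=\mathrm{Tr}\,U$ and $\Phi'=\langle U,(I+\gamma P)^{-1}\rangle$. Since $R-S\in E^\perp$,

$$\langle U,I-P\rangle=\langle R,X^+\rangle=\langle S,X^+\rangle=m-\rho^2.$$

Therefore $\langle U,P\rangle\geq\Phi-m$.

As in the usual proof of the Kantorovich inequality, we bound a convex function by its chord. For $-b\leq\lambda\leq a$,

$$\frac1{1+\gamma\lambda}\leq\frac{1+\gamma(a-b)-\gamma\lambda}{(1+\gamma a)(1-\gamma b)}.$$

Apply this to $P$ and pair with $U$. With $\chi=2ab+a-b>0$, the result is

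$$\Phi'\leq\frac{(1+\gamma(a-b-1))\Phi+\gamma m}{(1+\gamma a)(1-\gamma b)}
=\frac{\chi\Phi+m}{\chi+1-\gamma ab}\leq\frac{\chi\Phi+m}{\chi+\frac12}.$$

Consequently,

$$\Phi'-2m\leq\Big(1-\frac1{2\chi+1}\Big)(\Phi-2m).$$

Now $2\chi+1=(2a-1)(2b+1)+2$. By (3), $(2a-1)^2+(2b+1)^2\leq m$. Hence $2\chi+1\leq\frac m2+2$, which proves the lemma. □

### 3.3. A family on which no step size helps

The construction uses two familiar devices. Repeated constraints give a variable a large weight in the barrier, as in [4]. Repeated squaring produces a fractional power, as in standard conic representations [10]. Here all the squares are placed in a single arrow matrix, so that they share one Schur complement.

Fix an integer $r\geq1$ and put $p=2^r/(2^r-1)$. For this family, the constants in $O(\cdot)$ and $\asymp$ depend only on $r$. Let $\eta>0$ be sufficiently small in terms of $r$. For $m\geq\eta^{-4}$ and $C\geq1$, put

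$$J=\lceil\eta^2m\rceil,\qquad M=m-J-r-1,\qquad T=\frac{CJ}M.$$

Then $M=(1-O(\eta^2))m$, $J/M=O(\eta^2)$, $M^{-1/2}=O(\eta^2)$ and $T\geq\eta^2C$.

For $y\in\mathbb R$ and $v\in\mathbb R^r$, with the convention $v_{r+1}=1$, define

$$W(y,v)=\mathrm{Diag}\left(\begin{pmatrix}y&v^{\mathrm T}\\ v&\mathrm{Diag}(v_2,\dots,v_{r+1})\end{pmatrix},\ v_1I_M\right).$$

As in Section 2.2, let $w_j=v_j^2/v_{j+1}$ and $q=y-\sum_jw_j$. Then $W>0$ exactly when $q$ and all the $v_j$ are positive. The starting point is specified by

$$w_j=2^{r-j},\qquad v_j=\sqrt{w_jv_{j+1}},\qquad q=1/M.$$

Call the corresponding matrix $W_0$. The arrow block of $W_0^{-1}$ has entries $O(M)$. Hence all coefficients of the affine function

$$\Lambda(y,v)=\frac1M\langle W_0^{-1},W(y,v)-W_0\rangle$$

are $O(1)$. Set

$$S(y,v)=\mathrm{Diag}\big(W(y,v),\ (T-\Lambda(y,v))I_J\big),\qquad S_0=\mathrm{Diag}(W_0,TI_J). \tag{6}$$

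Let $\mathcal B$ consist of the matrices $\mathrm{Diag}(V,sI_M,tI_J)$ with $V$ symmetric of size $r+1$. We take for $E$ the subspace of $\mathcal B$ orthogonal to all differences $S(y,v)-S_0$. Its dimension is $r(r+1)/2+2$. By Section 2.1, every run from $X_0=S_0^{-1}$ stays in the family (6).

The matrix $X_f=\mathrm{Diag}(W_0^{-1},(M/J)I_J)$ has a constant inner product with $S(y,v)$, so it belongs to $E$. Since $S_0X_f=\mathrm{Diag}(I,CI_J)$, the problem is strictly feasible and

$$\mathrm{Cond}(E,X_0)\leq C. \tag{7}$$

We measure the distance to the curved boundary $q=0$ by

$$\xi=\sum_{j=1}^r\xi_j,\qquad \xi_j=\frac{Mq}{2w_j}.$$

Call an iterate *balanced* if

$$\Big|\log\frac{w_j}{2w_{j+1}}\Big|\leq\eta\quad(1\leq j<r),\qquad \xi\leq\frac2{p-1},\qquad v_1\geq1.$$

The starting point is balanced. At a balanced iterate $w_j\asymp w_r$, and the recursion $v_j^2=w_jv_{j+1}$ gives $v_j\asymp w_r^{\,1-2^{j-r-1}}$. In particular,

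$$v_1\asymp w_r^{1/p}. \tag{8}$$

Thus $w_r$ is bounded away from zero, and $y$ and all the $v_j$ are $O(w_r)$. So there is a constant $K\geq1$, depending only on $r$, such that $|\Lambda|\leq Kw_r$ at balanced iterates. Call an iterate *early* if $Kw_r\leq T/2$.

**Lemma 6.** *Algorithm 3 does not stop at a balanced early iterate. For every allowed step size, the next iterate is balanced and*

$$\log v_1'+\xi'\leq\log v_1+\xi+\frac2M\,(1+O(\eta)). \tag{9}$$

**Proof.** See Appendix A. □

The reason for (9) is a competition between a linear and a quadratic term. A step that multiplies $v_1$ by $1+h$ adds at most about $h$ to $\xi$ to first order, while the curvature of the boundary subtracts about $Mh^2/2$. Since $\xi$ must stay positive, the average of $h$ over a long run cannot much exceed $2/M$.

### 3.4. Complexity

**Theorem 7.** *(a) If (1) is strictly feasible and $\mathrm{Cond}(E,X_0)\leq C$, then the run with step sizes (5) terminates, and its length is at most*

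$$\Big(\frac m2+2\Big)\log C+10m+1.$$

*(b) For every $\varepsilon>0$ there are $n$, $m_0$ and $C_0$ with the following property. For all $m\geq m_0$ and $C\geq C_0$, there is a strictly feasible problem (1) of size $m$ in $n$ variables, with $\mathrm{Cond}(E,I)\leq C$, on which every terminating run from $X_0=I$ has length at least $(\frac12-\varepsilon)m\log C$.*

*Consequently,*

$$\lim_{\min(m,C)\to\infty}\frac{N^*(m,C)}{m\log C}=\frac12.$$

**Proof.** (a) Put $k=\lceil(\frac m2+2)\log C\rceil$, and suppose that the run makes $N\geq k$ steps. We apply Lemma 5 with $R=S_N$. If $X_f\in E$ and $X_0\leq X_f\leq\tilde CX_0$, then

$$\langle R,X_0\rangle\leq\langle R,X_f\rangle=\langle S_0,X_f\rangle\leq m\tilde C.$$

Taking the infimum gives $\langle R,X_0\rangle\leq mC$. After $k$ steps, therefore,

$$\mathrm{Tr}(S_NX_k)\leq2m+\Big(1-\frac2{m+4}\Big)^kmC\leq3m.$$

The arithmetic-geometric mean inequality yields $\mathrm{Det}\,S_N\leq3^m\,\mathrm{Det}\,S_k$. By Lemma 4, $N-k\leq m\log3/0.11\leq10m$.

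(b) Consider a terminating run on the problem of Section 3.3. By Lemma 6, it contains an iterate that is not early, and the first such iterate is balanced. There $w_r>T/(2K)$, so (8) gives

$$\log v_1+\xi\geq(1-2^{-r})\log(\eta^2C)-O(1).$$

At the start, $\log v_1+\xi=O(1)$. Summing (9), we find that for large $C$ the length of the run is at least

$$(1-O(\eta))\,\frac m2\,\Big[(1-2^{-r})\log(\eta^2C)-O(1)\Big].$$

Choose $r$ large, then $\eta$ small, then $m_0=\lceil\eta^{-4}\rceil$ and $C_0$ large. The condition number is bounded by (7). Finally, the congruence $X\mapsto S_0^{1/2}XS_0^{1/2}$ preserves runs and condition numbers, and it sends $X_0$ to $I$. □

**Remark 8.** Part (b) applies in particular to the explicit step and to the line search of [6]. Their worst-case constants therefore lie between $\frac12$ and $3.26$. With $r=1$, the construction has three variables and already gives the constant $\frac14$.

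## 4. Linear objective minimization

In the homogeneous form used in [6], the problem is to minimize

$$\Theta(x)=\frac{c^{\mathrm T}x}{d^{\mathrm T}x}\quad\text{subject to}\quad\mathcal Ax\geq0,\quad d^{\mathrm T}x>0.$$

Here $d^{\mathrm T}x$ is the homogenizing variable, and it is also the last diagonal entry of $\mathcal Ax$. The size of $\mathcal Ax$ is $m$. We assume that $\mathcal A$ is injective, that $c$ and $d$ are linearly independent, that the problem is strictly feasible, and that its minimum $\theta_{\rm opt}$ is attained. We regard $\Theta$ as a function on $E$, write $\mathcal A^*$ for the adjoint of $\mathcal A$, and put

$$E(\theta)=\{\mathcal Ax:(c-\theta d)^{\mathrm T}x=0\}.$$

**Algorithm 9** (*Projective algorithm for a linear objective* [6]). Start from $X_0=\mathcal Ax_0>0$ with $d^{\mathrm T}x_0=1$. For $k=0,1,\dots$:

Step 1. Project $X_k$ onto $E$. If $X_k^+$ is not positive definite, let $\Delta_k$ be the direction for $E$ and go to Step 3.

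Step 2. Otherwise the iteration is *productive*. Choose $\theta_k^*\leq\Theta(X_k^+)$ such that the projection $Z_k$ of $X_k$ onto $E(\theta_k^*)$ satisfies $Z_k>0$ and $\|X_k-Z_k\|_{S_k}\geq0.99$. Record the feasible solution $Z_k$, and let $\Delta_k$ be the direction for $E(\theta_k^*)$.

Step 3. Choose $\gamma_k>0$ such that $S_{k+1}=S_k+\gamma_k\Delta_k$ is positive definite.

The *basic rule* of [6, Section 4.2] makes the distance in Step 2 exactly $0.99$. If $X_k^+$ is already at least that far from $X_k$, it takes $\theta_k^*=\Theta(X_k^+)$. The implementation described in [6] lowers $\theta_k^*$ further, and Step 2 allows this too.

In a productive iteration $\Delta_k$ is orthogonal to $E(\theta_k^*)$, so

$$\mathcal A^*\Delta_k=\nu_k(c-\theta_k^*d),\qquad\text{with }\nu_k\geq0. \tag{10}$$

To check the sign, note that $\nu_k=0$ when $\theta_k^*=\Theta(X_k^+)$. When $\theta_k^*<\Theta(X_k^+)$, the sign of $\nu_k$ is that of $\langle\Delta_k,X_k^+\rangle=\|X_k^+-Z_k\|_{S_k}^2$.

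It follows that $\mathcal A^*S_k$ is constant modulo the span of $c$ and $d$. The method thus retains part of its starting point forever, and this can decide its rate of convergence.

### 4.1. Starting on the central path

The point $x_0$ is on the central path when $\mathcal A^*S_0=t_0(c-\lambda_0d)$ for some $t_0>0$ and $\lambda_0$. From such a point, the basic rule produces the directions of the affine-scaling method of Renegar and Sondjaja [12], applied to the dual problem. The next proposition is essentially their theorem. We include a proof for the range of step sizes needed here, which contains the explicit step of [6].

**Proposition 10.** *Suppose that $x_0$ is on the central path, that the basic rule is used, and that $\frac12\leq\gamma_k\leq1$. Then all iterations are productive, and*

$$\theta_k^*-\theta_{\rm opt}\leq\frac m{t_0}\Big(1+\frac{0.099}{\sqrt m}\Big)^{-k}.$$

**Proof.** Put $\rho=0.99$ and $\bar\rho=(\rho+\rho^2)/2$. Suppose that iteration $k$ is productive with $\|P_k\|=\rho$, as is the case for $k=0$. The matrix $S_{k+1}Z_k$ is similar to $(I+\gamma_kP_k)(I-P_k)$. Hence

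$$\|X_{k+1}-Z_k\|_{S_{k+1}}=\|(1-\gamma_k)P_k+\gamma_kP_k^2\|\leq\bar\rho<\rho.$$

So iteration $k+1$ is also productive, with $\|P_{k+1}\|=\rho$.

By (10), $\mathcal A^*S_k=t_k(c-\lambda_kd)$ with $t_{k+1}=t_k+\gamma_k\nu_k$. Pairing with an optimal solution shows that $\lambda_k\leq\theta_{\rm opt}$. It therefore suffices to bound $g_k=\theta_k^*-\lambda_{k+1}$. Initially $g_0\leq\Theta(x_0)-\lambda_0=m/t_0$.

Let $\tau_k$ be the last diagonal entry of $Z_k$. By (3) and the Cauchy–Schwarz inequality,

$$\nu_{k+1}(\theta_k^*-\theta_{k+1}^*)\tau_k=\langle\Delta_{k+1},Z_k\rangle\geq\rho^2-\rho\bar\rho=:\kappa.$$

Also $t_{k+1}g_k\tau_k=\langle S_{k+1},Z_k\rangle=\langle S_k,Z_k\rangle\leq m$. With $h=\nu_{k+1}/t_{k+1}>0$, we obtain $\theta_k^*-\theta_{k+1}^*\geq\kappa g_k/(mh)$. Therefore

$$g_{k+1}=\frac{\theta_{k+1}^*-\lambda_{k+1}}{1+\gamma_{k+1}h}\leq\frac{g_k}{(1+\kappa/(mh))(1+h/2)}\leq\frac{g_k}{1+\sqrt{2\kappa/m}},$$

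and $\sqrt{2\kappa}=0.099$. □

### 4.2. Starting off the central path

Let $m\geq102$, $M=m-3$ and $Q=m-100$. Consider the problem

$$\text{Minimize } x_1+Mx_3\quad\text{subject to}\quad\begin{pmatrix}x_1&x_2\\x_2&1\end{pmatrix}\geq0,\quad x_3I_M\geq0. \tag{11}$$

Its unique solution is $x=0$, so $\theta_{\rm opt}=0$. In the homogeneous form, the entry $1$ becomes $\tau$ and a last diagonal entry $\tau$ is appended, which gives size $m$. We start from

$$(x_1,x_2,x_3)=(1+u^2,u,1). \tag{12}$$

For $u=0$ we have $S_0=I$ and $\mathcal A^*S_0=c+2d$, so Proposition 10 applies. From now on let $u\neq0$.

By Section 2.1, the direction for $E(\theta)$ ranges over the matrices

$$\mathrm{Diag}(\dot s,\dot y,\dot sI_M,\dot t\,),\qquad \dot y+\dot t=-\theta\dot s. \tag{13}$$

For the direction for $E$ we also have $\dot s=0$. All iterates therefore have the form

$$S=\mathrm{Diag}\left(\begin{pmatrix}s&-u\\-u&y\end{pmatrix},\ sI_M,\ t\right),$$

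with $s_0=t_0=1$ and $y_0=1+u^2$. Put

$$\sigma=\frac{\dot s}s,\qquad\zeta=\frac{s(y+t)}{u^2}-1>0.$$

Initially $\zeta_0=2/u^2$.

**Lemma 11.** *Every iteration is productive, with $\sigma\geq0$ and $\theta^*\geq u^2/(2s^2)$. If $\zeta\leq1$ or $\sigma\leq\frac12$, then, with $h=\gamma\sigma$,*

$$\zeta'\leq\zeta+h\Big(\frac1Q-\zeta\Big)-\Big(1-\frac1Q\Big)h^2. \tag{14}$$

**Proof.** See Appendix B. □

**Theorem 12.** *Apply Algorithm 9 to (11), with $m\geq102$, from the point (12). Assume either that $u^2\geq2$, or that $u\neq0$ and the basic rule is used. Then, for all allowed choices in Steps 2 and 3 and all $k\geq0$,*

$$\theta_k^*-\theta_{\rm opt}\geq\frac{u^6}{2(u^2+2m)^2}\exp\Big(-\frac{2k}{m-101}\Big).$$

**Proof.** We first check that (14) holds at every iteration. Under the basic rule, either $\sigma=0$ or $M\sigma^2\leq\rho^2<1$, so $\sigma\leq\frac12$. If instead $u^2\geq2$, then $\zeta_0\leq1$, and (14) preserves the inequality $\zeta\leq1$. Indeed, it gives $\zeta'\leq\zeta$ when $\zeta\geq1/Q$, and $\zeta'\leq\frac1Q+\frac1{4Q(Q-1)}\leq1$ otherwise.

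Let $\Psi=\log s+\log(1+Q\zeta)$. Since $s'=(1+h)s$, concavity of the logarithm and (14) give

$$\Psi'-\Psi\leq h+\frac{Q(\zeta'-\zeta)}{1+Q\zeta}\leq\frac{2h-(Q-1)h^2}{1+Q\zeta}\leq\frac1{Q-1}.$$

Hence $s_k\leq(1+2m/u^2)\,e^{k/(m-101)}$. Substituting in $\theta_k^*\geq u^2/(2s_k^2)$ completes the proof. □

Take $u=2$, for example. The scale factor $\min\{t:tX_0\geq\mathcal Ax_{\rm opt}\}$ in [6, Theorem 13] is then $5$, and reducing the initial error by a factor $\varepsilon$ takes at least

$$\frac{m-101}2\Big(\log\frac1\varepsilon-O(\log m)\Big)$$

iterations. The order $m\log(1/\varepsilon)$ in that theorem is therefore sharp as $\varepsilon\to0$.

## 5. Conclusions

With optimal step sizes, the worst-case number of iterations of the Projective Method for strict feasibility is asymptotic to $\frac12m\log C$, and the step $1/(1+2ab)$ attains it. The factor $m$ is thus a property of the search direction, and no line search can reduce it to the factor $\sqrt m$ of path-following methods. For a linear objective, with the basic rule and the explicit step of [6], an arbitrarily small change of the starting point can raise the asymptotic number of iterations per digit from $O(\sqrt m)$ to order $m$.

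These are worst-case statements, and we make no claim that (5) outperforms a line search in practice. The examples contain repeated constraints and a non-diagonal block, so they do not settle the case of linear programming. The exact constants for the line search and for Algorithm 9 remain open.

## Appendix A

**Proof of Lemma 6.** Fix a balanced early iterate and put $\pi_j=\xi_j/\xi$. Since $\pi_{j+1}/\pi_j=w_j/w_{j+1}$,

$$\pi_j=\frac{2^{j-1}}{2^r-1}+O(\eta),\qquad 2\pi_j+\sum_{i>j}\pi_i=p+O(\eta). \tag{A.1}$$

*The direction.* Put $\sigma_j=\dot v_j/v_j$, so that $\sigma_{r+1}=0$. As coordinates for the direction we use $\alpha=\dot q/q$ and $\delta_j=\sigma_j-\sigma_{j+1}$ for $1\leq j\leq r$. Then

$$\sigma_i=\sum_{j\geq i}\delta_j,\qquad \dot y=\alpha q+\sum_jw_j(2\sigma_j-\sigma_{j+1}).$$

Let $\omega=\dot\Lambda/(T-\Lambda)$. The iterate is early, so $T-\Lambda\geq T/2\geq w_r$. Moreover $q=O(\xi w_r/M)$, and the $v_j$ and $w_j$ are $O(w_r)$. Hence

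$$\omega=\ell_0\alpha+\sum_j\ell_j\delta_j,\qquad \ell_0=O(\xi/M),\qquad \ell_j=O(1).$$

By Lemma 2, $P$ is orthogonally similar to

$$\mathrm{Diag}\left(\begin{pmatrix}\alpha&\beta^{\mathrm T}\\ \beta&\mathrm{Diag}(\sigma_2,\dots,\sigma_{r+1})\end{pmatrix},\ \sigma_1I_M,\ -\omega I_J\right),\qquad\beta_j^2=\frac{M\delta_j^2}{2\xi_j}. \tag{A.2}$$

The optimality conditions in Lemma 1 are therefore

$$1-\alpha=J(1+\omega)\ell_0,$$

$$\frac{M\delta_j}{\xi_j}=M(1-\sigma_1)+\sum_{i=2}^j(1-\sigma_i)-J(1+\omega)\ell_j.$$

The bound $\|P\|^2\leq m$ gives $\alpha=O(\sqrt M)$ and $\delta_j^2=O(\xi_j)=O(1)$. So $\omega$ and all the $\sigma_i$ are $O(1)$. The optimality conditions now give

$$\alpha=1+O(\eta^2\xi),\qquad\delta_j=\xi_j\big(1-\sigma_1+O(\eta^2)\big).$$

Summing over $j$ and using $\xi=O(1)$, we obtain

$$\sigma_1=\frac\xi{1+\xi}\big(1+O(\eta^2)\big),\qquad\delta_j=\pi_j\sigma_1\big(1+O(\eta^2)\big). \tag{A.3}$$

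These relative errors are uniform however small $\xi$ is. In particular, $\delta_j>0$ and $0\leq\sigma_j\leq\sigma_1$.

*The algorithm does not stop.* In the basis of (A.2), the principal minor of $I-P$ on the first and last indices of the arrow block is $1-\alpha-\beta_r^2$. Here $1-\alpha=O(\eta^2\xi)$, while $\beta_r^2\asymp M\xi$ by (A.3). The minor is negative, so $X^+$ is not positive definite.

*The step.* Put $h=\gamma\sigma_1>0$, so that $v_1'=(1+h)v_1\geq1$. Multiply (4) by $\xi$ and use (A.3):

$$\xi\frac{q'}q=\xi+h\big(1+\xi+O(\eta^2)\big)-\frac{Mh^2}2\sum_j\frac{\pi_j(1+O(\eta^2))}{1+\gamma\sigma_{j+1}}.$$

The left side is positive. All terms of the sum are positive, and the term $j=r$ has denominator $1$. Hence $Mh^2=O(1+h)$, which forces

$$h=O(M^{-1/2})=O(\eta^2)$$

for every allowed step size. Consequently,

$$\xi\frac{q'}q=\xi+h\big(1+\xi+O(\eta^2)\big)-\frac{Mh^2}2\big(1+O(\eta^2)\big). \tag{A.4}$$

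From $w_j'=w_j(1+\gamma\sigma_j)^2/(1+\gamma\sigma_{j+1})$ we also get

$$\log\frac{w_j'}{w_j}=h\Big(2\pi_j+\sum_{i>j}\pi_i+O(\eta^2)\Big). \tag{A.5}$$

*The next iterate is balanced.* For $j<r$ let $z_j=\log(w_j/(2w_{j+1}))$, so that $\pi_{j+1}=2\pi_je^{z_j}$. By (A.5),

$$z_j'=z_j+h\big(2\pi_j-\pi_{j+1}+O(\eta^2)\big)=(1-h\mu_j)z_j+O(h\eta^2),$$

where $\mu_j=2\pi_j(e^{z_j}-1)/z_j\asymp1$, with the value $2\pi_j$ at $z_j=0$. For small $\eta$ it follows that

$$|z_j'|\leq\eta-h\big(\mu_j\eta-O(\eta^2)\big)\leq\eta.$$

Next, $\xi'=(\xi q'/q)\sum_j\pi_jw_j/w_j'$. By (A.1) and (A.5), the last sum is $1-h(p+O(\eta))$. Together with (A.4), this gives

$$\xi'=\xi+h\big(1-(p-1)\xi+O(\eta)\big)-\frac{Mh^2}2\big(1+O(\eta)\big). \tag{A.6}$$

Thus $\xi'\leq\xi+h(2-(p-1)\xi)$. Since $h(p-1)\leq1$ and $\xi\leq2/(p-1)$, we get $\xi'\leq2/(p-1)$. The next iterate is therefore balanced.

*The increment.* By (A.6) and $\log(1+h)\leq h$,

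$$\log\frac{v_1'}{v_1}+\xi'-\xi\leq\big(2+O(\eta)\big)h-\frac{Mh^2}2\big(1-O(\eta)\big).$$

The maximum of the right side over $h$ is $\frac2M(1+O(\eta))$, which is (9). □

## Appendix B

**Proof of Lemma 11.** Put

$$w=\frac{u^2}s,\qquad q=y-w,\qquad\bar q=\frac qw,\qquad\bar t=\frac tw,\qquad\alpha=\frac{\dot q}q,\qquad\omega=\frac{\dot t}t.$$

Then $\zeta=\bar q+\bar t$. By Lemma 2, $P$ is orthogonally similar to

$$\mathrm{Diag}\left(\begin{pmatrix}\alpha&\beta\\ \beta&\sigma\end{pmatrix},\ \sigma I_M,\ \omega\right),\qquad\beta^2=\frac{\sigma^2}{\bar q}.$$

For the direction for $E$, the constraints are $\sigma=0$ and $\alpha\bar q+\omega\bar t=0$. Lemma 1 then makes $(1-\alpha,1-\omega)$ a positive multiple of $(\bar q,\bar t)$. So $P<I$, and the iteration is productive.

Now consider the direction for $E(\theta^*)$. By (10), $\sigma\geq0$. Put $g=\theta^*s/w-1$. Since $\dot q=\dot y+w\sigma$, the constraint in (13) reads

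$$\alpha\bar q+\omega\bar t+g\sigma=0.$$

Let $\mu$ be its multiplier in Lemma 1. The optimality conditions are

$$1-\alpha=\mu\bar q,\qquad1-\omega=\mu\bar t,\qquad(M+1)(1-\sigma)-\frac{2\sigma}{\bar q}=\mu g, \tag{B.1}$$

and the constraint becomes

$$\mu(\bar q^2+\bar t^{\,2})=\zeta+g\sigma. \tag{B.2}$$

Step 2 requires $P<I$. This gives $\sigma<1$, $\mu>0$ and $\mu\bar q(1-\sigma)>\sigma^2/\bar q$. With $z=\sqrt{(1-\sigma)/\mu}$, the last inequality is

$$\frac\sigma{\bar q}<\mu z=\frac{1-\sigma}z.$$

Using (B.1) and $\bar q\leq\zeta$, we deduce

$$g>(M+1)z^2-2z,\qquad1-\sigma>\frac z{z+\zeta}. \tag{B.3}$$

In particular $g\geq-1/(M+1)\geq-\frac12$. Hence $\theta^*=(1+g)u^2/s^2\geq u^2/(2s^2)$.

Assume now that $\zeta\leq1$ or $\sigma\leq\frac12$. We claim that

$$g\geq2\zeta-\frac1Q. \tag{B.4}$$

We may suppose $g<2\zeta$. Then (B.2) and $\bar q^2+\bar t^{\,2}\geq\zeta^2/2$ give $\mu\leq6/\zeta$, that is, $z^2\geq(1-\sigma)\zeta/6$. There are two cases.

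- If $\sigma\leq\frac12$, then $\zeta\leq12z^2$.
- If $\zeta\leq1$, then (B.3) gives $z(z+\sqrt\zeta)\geq z(z+\zeta)\geq\zeta/6$. Since $\frac17\cdot\frac87<\frac16$, this forces $z\geq\sqrt\zeta/7$.

In both cases $2\zeta\leq98z^2$. As $M+1=Q+98$, (B.3) yields

$$g>2\zeta+Qz^2-2z\geq2\zeta-\frac1Q,$$

which proves (B.4).

Finally, $s'=(1+h)s$ and $y'+t'=y+t-(1+g)wh$. Therefore

$$\zeta'=(1+h)\big(\zeta+1-(1+g)h\big)-1=\zeta+h(\zeta-g)-(1+g)h^2.$$

Substituting (B.4) gives (14). □
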